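# A DIRECT PROOF OF THE BEN-TAL–CHARNES OPTIMALITY CRITERIA

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Tal and Charnes characterized the optimal solutions of a differentiable convex program with finitely many constraints by means of a parametric linear program, without a constraint qualification. They also gave a dual characterization, valid when the cones of constancy of the binding constraints are closed. This note gives short, self-contained proofs of both results. The primal criterion is read off from the gradient inequality along a segment. The dual criterion follows from the observation that, for closed cones of constancy, a nonzero least-squares residual of the dual system is a feasible direction of descent.

## 1. INTRODUCTION

Let $f^0,f^1,\dots,f^p:\mathbb R^n\to\mathbb R$ be convex and differentiable. We are concerned with recognizing the optimal solutions of

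$$
(P)\qquad \text{Min } f^0(x)\quad\text{s.t.}\quad f^k(x)\le 0,\quad k=1,\dots,p .
$$

The Kuhn–Tucker conditions can fail at such a solution. Ben-Tal, Ben-Israel and Zlobec [4] obtained conditions which cannot, in the form of a family of systems indexed by the subsets of the binding constraints. Later developments of their theory appear in [1] and [2]. Ben-Tal and Charnes [5] replaced the family by a single program $(G,\theta)$ with a positive parameter $\theta$, and derived from it a multiplier system $(DG,\theta)$.

The primal theorem of [5] is proved there by translation to and from the subset criterion of [4], which is quoted. For the dual theorem, $(G,\theta)$ is rewritten as a standard conic program in five blocks of variables. Its dual is then computed, and the duality theorems of Duffin [6] and of Ben-Israel, Charnes and Kortanek [3] are applied.

The proofs below need no subset criterion, no standard form and no duality theorem for conic programs. Section 2 proves the primal theorem [5, Theorem 1] from the definitions, one constraint at a time. Section 3 proves the dual theorems [5, Theorems 2 and 3] in the original space $\mathbb R^n$. The point there is that one never has to know that $(DG,\theta)$ is the exact dual of $(G,\theta)$: a separating vector can be used directly as a direction in $(P)$. Beyond elementary calculus and convexity, the only result quoted is the Minkowski–Weyl theorem, and it serves only in the polyhedral case.

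Several ingredients are borrowed. The alternative between descent and constancy in (3) below, and Lemma 2, come from [4]. The choice $\delta^k\in\{0,d\}$ comes from [5]. Lemma 1 is the classical nearest-point proof of separation. For the primal theorem, therefore, the gain is a shorter route through known ideas, with the quoted theorem eliminated. For the dual theorem the route itself is different.

## 2. THE PRIMAL CRITERION

Fix a feasible point $x^*$ of $(P)$, and put

$$
g^k=\nabla f^k(x^*),\qquad P^*=\{k\ge 1: f^k(x^*)=0\}.
$$

For $k\in P^*$ the *cone of directions of constancy* is

$$
D_k=\{d\in\mathbb R^n:\ f^k(x^*+\alpha d)=0\ \text{ for all sufficiently small }\alpha\ge0\}.
$$

With $\|v\|_1=\sum_i|v_i|$, the parametric program, in the variables $d$ and $\delta^k$ $(k\in P^*)$, is

$$
(G,\theta)\qquad \text{Min } d^tg^0
$$

subject to

$$
d^tg^k+\theta\,\|d-\delta^k\|_1\le0,\qquad \delta^k\in D_k,\qquad k\in P^*. \tag{1}
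$$

Setting all variables to zero satisfies (1). Hence the optimal value is zero exactly when (1) implies $d^tg^0\ge0$.

We shall use the gradient inequality for convex functions:

$$
\alpha\, d^tg^k\le f^k(x^*+\alpha d)-f^k(x^*). \tag{2}
$$

**Theorem 1** (Ben-Tal and Charnes). *Let $f^0,\dots,f^p$ be convex and differentiable, and let $x^*$ be feasible for $(P)$. The following are equivalent.*

(i) *$x^*$ is optimal.*

(ii) *$(G,\theta)$ has optimal value zero for every $\theta>0$.*

(iii) *For some $\theta^*>0$, $(G,\theta)$ has optimal value zero for every $\theta\in(0,\theta^*)$.*

**Proof.** (i) ⇒ (ii). In (1), either $d=\delta^k$ or the norm is positive. Therefore

$$
\text{for each }k\in P^*,\qquad d\in D_k\quad\text{or}\quad d^tg^k<0. \tag{3}
$$

In both cases $f^k(x^*+\alpha d)\le0$ for small $\alpha>0$, and the nonbinding constraints persist by continuity. So $x^*+\alpha d$ is feasible for small $\alpha>0$, and the optimality of $x^*$ gives $d^tg^0\ge0$.

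(ii) ⇒ (iii) is trivial.

(iii) ⇒ (i). Let $x$ be feasible and put $d=x-x^*$. The segment from $x^*$ to $x$ is feasible, so by (2)

$$
\alpha\,d^tg^k\le f^k(x^*+\alpha d)\le0\qquad(0\le\alpha\le1,\ k\in P^*).
$$

If $d^tg^k=0$, this says that $d\in D_k$, and we take $\delta^k=d$. Otherwise $d^tg^k<0$, and we take $\delta^k=0$. The finitely many inequalities (1) then hold for all small $\theta>0$. Hence $d^tg^0\ge0$, and (2) gives $f^0(x)\ge f^0(x^*)$. ∎

## 3. THE DUAL CRITERIA

For a cone $S\subset\mathbb R^n$ write $S^+=\{w: w^ts\ge0\text{ for all }s\in S\}$. We denote by $\|\cdot\|$ the Euclidean norm and by $\|\cdot\|_\infty$ the maximum norm. We first record two elementary facts.

**Lemma 1.** *Let $S$ be a nonempty closed convex cone, let $z\notin S$, and let $\bar s$ be the point of $S$ nearest to $z$. Then $w=\bar s-z$ satisfies $w\in S^+$ and $w^tz<0$.*

**Proof.** For $s\in S$ and $\alpha\ge0$ we have $\bar s+\alpha s\in S$, so $\|w+\alpha s\|^2\ge\|w\|^2$. Letting $\alpha\downarrow0$ gives $w^ts\ge0$. For $s=\bar s$ the same inequality holds for all $\alpha\ge-1$, which gives $w^t\bar s=0$. Thus $w^tz=-\|w\|^2<0$. ∎

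**Lemma 2.** *For $k\in P^*$, the set $D_k$ is a convex cone.*

**Proof.** A vector $d$ lies in $D_k$ if and only if $d^tg^k=0$ and $f^k(x^*+\alpha d)\le0$ for all small $\alpha>0$. Indeed, "only if" follows by differentiating at $\alpha=0$, and "if" follows from (2). Both conditions are preserved under nonnegative multiples and convex combinations. ∎

Call $(y_k,\mu^k)_{k\in P^*}$ *admissible* if $\mu^k\in D_k^+$ and $\|\mu^k\|_\infty\le y_k$ for every $k\in P^*$. In particular, $y_k\ge0$. The dual system of [5] is

$$
(DG,\theta)\qquad g^0+\sum_{k\in P^*}y_kg^k=\theta\sum_{k\in P^*}\mu^k,\qquad (y,\mu)\text{ admissible}.
$$

The admissible points form a convex cone, and hence so does their linear image

$$
M_\theta=\Big\{\sum_{k\in P^*}(\theta\mu^k-y_kg^k):\ (y,\mu)\text{ admissible}\Big\}.
$$

The system is *consistent* if $g^0\in M_\theta$, and *subconsistent* if $g^0\in\operatorname{cl}M_\theta$.

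**Remark.** In [5], subconsistency allows vanishing errors in all the relations of the system, not only in the equation. For fixed $\theta>0$ the two notions agree. Suppose every relation holds to within $\varepsilon$ in the maximum norm. Move each $\mu^k$ by at most $\varepsilon$ into $D_k^+$, and add $2\varepsilon$ to each $y_k$. The new point is admissible, and the error in the equation is at most a constant times $\varepsilon$.

**Theorem 2** (Ben-Tal and Charnes). *Let $f^0,\dots,f^p$ be convex and differentiable, and let $x^*$ be feasible for $(P)$.*

(a) *If, for some $\theta^*>0$, the system $(DG,\theta)$ is subconsistent for every $\theta\in(0,\theta^*)$, then $x^*$ is optimal.*

(b) *If $x^*$ is optimal and the cones $D_k$, $k\in P^*$, are closed, then $(DG,\theta)$ is subconsistent for every $\theta>0$. If these cones are polyhedral, it is consistent for every $\theta>0$.*

Part (a), which assumes nothing about the cones, is Theorem 3 of [5]. Parts (a) and (b) together give Theorem 2 of [5].

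**Proof.** (a) Let $\theta\in(0,\theta^*)$, and let $d$ and the $\delta^k$ satisfy (1). For admissible $(y,\mu)$ and $k\in P^*$,

$$
\theta\,d^t\mu^k\ \ge\ \theta\,(d-\delta^k)^t\mu^k\ \ge\ -\theta\,y_k\|d-\delta^k\|_1\ \ge\ y_k\,d^tg^k .
$$

Summing over $k$ shows that $d^tm\ge0$ for all $m\in M_\theta$. Since $g^0\in\operatorname{cl}M_\theta$, we get $d^tg^0\ge0$. By Theorem 1, $x^*$ is optimal.

(b) Suppose that $g^0\notin\operatorname{cl}M_\theta$ for some $\theta>0$. Lemma 1 gives $d\in M_\theta^+$ with $d^tg^0<0$. We claim that $d$ satisfies (3).

Let $k\in P^*$ and suppose $d\notin D_k$. Since $D_k$ is a closed convex cone, Lemma 1 gives $w\in D_k^+$ with $d^tw<0$. Scale $w$ so that $\|w\|_\infty=1$. Then $\theta w-g^k\in M_\theta$, and therefore

$$
d^tg^k\le\theta\,d^tw<0 .
$$

This proves (3). As shown in the proof of Theorem 1, (3) and the optimality of $x^*$ imply $d^tg^0\ge0$, a contradiction. Hence $g^0\in\operatorname{cl}M_\theta$.

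For the last assertion we use the Minkowski–Weyl theorem [7, §19]: a convex cone in a finite-dimensional space is the solution set of finitely many homogeneous linear inequalities if and only if it is finitely generated. If each $D_k$ is finitely generated, admissibility amounts to finitely many such inequalities. The admissible cone is then finitely generated, and so is its linear image $M_\theta$. Thus $M_\theta$ is closed, and $g^0\in M_\theta$. ∎

Closedness was used once, to separate $d$ from $D_k$. Example 2 of [5] shows that it cannot be omitted from (b).

The proof of (b) also identifies a direction of improvement. Suppose the cones $D_k$ are closed, let $\theta>0$, and let $\bar m$ be the point of $\operatorname{cl}M_\theta$ nearest to $g^0$. Then the residual $d=\bar m-g^0$ is either zero or a feasible direction of descent at $x^*$. The following example shows why $\theta$ must be positive.

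**Example.** Consider

$$
\text{Min } -x_2\quad\text{s.t.}\quad x_1+x_2^2\le0
$$

at the nonoptimal point $x^*=0$. Here $g^0=(0,-1)^t$, $g^1=(1,0)^t$ and $D_1=\{0\}$.

For $\theta=0$, which is the Kuhn–Tucker system, $M_0$ is the ray spanned by $(-1,0)^t$. The residual is $(0,1)^t$, which is not a feasible direction.

For $\theta=\tfrac12$ we have $M_\theta=\{m:|m_2|\le-m_1\}$. The nearest point to $g^0$ is $(-\tfrac12,-\tfrac12)^t$, so the residual is $d=(-\tfrac12,\tfrac12)^t$. For $0<\alpha\le2$, the point $\alpha d$ is feasible and has objective value $-\alpha/2<0$.
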